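\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{The Delay Cost of Delay-Based Scheduling over Time-Varying Wireless Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-based schedulers use the ages of head-of-line packets in place of queue lengths. In many stationary models this costs no throughput. We determine how much delay it can cost when channels and traffic vary together. Consider $n$ mutually interfering ON-OFF links with unit capacity and FIFO queues. For each load $\rho$ close to one, we construct a finite-state Markov input on which queue-length-based back-pressure has mean delay $O(n^2)$, while \emph{every} scheduler that observes only channel states and head-of-line delays has mean delay at least $c_n(1-\rho)^{-(n-1)}$, with $c_n>0$. The scheduler may randomize, use unlimited memory, and know the law of the input. The exponent is exact. In fact, for every $n$, every $\rho<1$ and every integer burst allowance of at least two, oldest-first scheduling has the smallest worst-case backlog of all delay-based schedulers, up to an absolute constant factor. At every fixed load, other Markov inputs force mean backlog $2^{\Omega(\sqrt{\rho n})}$, while back-pressure holds at most two packets per link. Channel variation is essential: in static multihop networks with dynamic routing, a delay-based scheduler with counters bounds every per-hop delay by a quantity quadratic in the inverse slack.
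\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A wireless scheduler must decide in every slot which of the interfering links may transmit. The Queue-length-based Back-Pressure (Q-BP) algorithm of \cite{te92} bases this decision on backlogs and stabilizes every load inside the capacity region. For ON-OFF links that share one channel, it serves the longest connected queue \cite{te93}. Its best-known weakness is the last packet problem: a short queue that receives no further traffic may wait for a very long time.

The usual remedy is to weight links by Head-of-Line (HOL) delays. Such weights are throughput-optimal in switches \cite{mm96} and over fading channels \cite{andrews04,ss02}, and they cope with flow-level dynamics in single-hop systems \cite{sadiq09,les15}. Ji, Joo and Shroff \cite{jjs} carried the approach to multihop networks with fixed routes through their Delay-based Back-Pressure (D-BP) algorithm. Their analysis, like that of \cite{andrews04}, rests on a proportionality between delays and queue lengths in the fluid limit. This suggests that the two kinds of information are interchangeable.

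These theorems concern stability, whereas the reason for adopting delay-based schemes is delay. \emph{How much delay can be lost by observing HOL delays instead of queue lengths, and can a better delay metric or a more elaborate algorithm avoid the loss?} We answer both questions for the ON-OFF model of \cite{te93}, with channels and arrivals that may be correlated. In heavy traffic the loss is a power of $1/(1-\rho)$ whose degree grows with the number of links, and no delay-based algorithm avoids it.

The closest earlier results come from adversarial models. Andrews and Zhang \cite{az05,az06} studied scheduling when both channel rates and arrivals are nonstationary. Lim, Jung and Andrews \cite{lja} proved that queue-based MaxWeight is stable in a general model of this kind, and showed that its queues can be exponentially large there. Bounds of the form $(1-\rho)^{-d}$ are known for longest-in-system scheduling in wired networks, where $d$ is the route length \cite{aafllk}; our lower bounds use only one-hop routes. Jasi\'nska, Kuszmaul and Lee \cite{jkl} prove lower bounds for a cup game in which backlogs are known only approximately. To our knowledge, none of these works bounds the performance of the whole class of delay-based schedulers.

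Our lower bounds start from one observation. New packets in a FIFO queue are invisible until the old ones have left. Hence, if all traffic goes to the queue that the scheduler would have emptied last, the scheduler empties every other queue before it notices. The backlog is now concentrated on one link. The other $n-1$ links are empty, and they can be used recursively to make the scheduler waste more slots. Setting some queues aside and recursing on the rest is a familiar device in cup games \cite{kw}. Here each level of the recursion gains a factor of order $1/(1-\rho)$.

Our contributions are the following. The first three concern $n$ mutually interfering unit-capacity ON-OFF links.
\begin{itemize}
\item For $\rho$ close to one, we give a finite-state Markov input on which every delay-based scheduler has mean delay at least $c_n(1-\rho)^{-(n-1)}$, while Q-BP never holds more than $n(n+1)$ packets (Proposition~\ref{pro:mean}). The modulating chain depends on $n$ and $\rho$, but not on the scheduler.
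\item For load $\rho<1$ and integer burst allowance $b\ge2$, we show that the smallest backlog a delay-based scheduler can guarantee is $\Theta\big(b\sum_{j<n}(1-\rho)^{-j}\big)$, with absolute constants. D-BP attains it (Proposition~\ref{pro:worst}).
\item At every fixed load, we give Markov inputs on which every delay-based scheduler has mean backlog $2^{\Omega(\sqrt{\rho n})}$, while Q-BP holds at most two packets per link. These inputs have long outages. With outages shorter than $n$ slots, the lower bound is still superpolynomial (Proposition~\ref{pro:light}).
\item We examine two other channel models. In static multihop networks with dynamic routing, a delay-based scheduler with counters has polynomial worst-case delay per hop (Proposition~\ref{pro:static}). On two adversarial links with two sufficiently different nonzero rates, every deterministic memoryless delay-based rule has unbounded backlog at arbitrarily low load (Proposition~\ref{pro:rates}).
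\end{itemize}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:qbp} bounds the backlog of Q-BP. Section~\ref{sec:dbp} contains the main results. Section~\ref{sec:other} treats the other channel models, and Section~\ref{sec:conclusion} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
There are $n$ links, each with a FIFO queue. Slots are indexed by $t=0,1,\dots$, and ``time $t$'' means the beginning of slot $t$. In slot $t$, a set $C(t)$ of links is ON. The scheduler transmits at most one packet, taken from the head of the queue of an ON link. We set $\Psi_i(t)=1$ if link $i$ transmits, and $\Psi_i(t)=0$ otherwise. At the end of the slot, $A_i(t)$ packets join queue $i$ and receive the \emph{stamp} $t$. Thus
\[
Q_i(t+1)=Q_i(t)-\Psi_i(t)+A_i(t),\qquad Q_i(0)=0 .
\]
The sequence $(C(t),A(t))_{t\ge0}$ is the \emph{input}. A set in a subscript, or an interval as an argument, denotes a sum. For example, $A_S[s,t)=\sum_{i\in S}\sum_{s\le u<t}A_i(u)$. The \emph{backlog} is $\|Q(t)\|=\sum_iQ_i(t)$.

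The HOL delay $W_i(t)$ is $t$ minus the stamp of the first packet of queue $i$, or $0$ if the queue is empty. A scheduler is \emph{delay-based} if its decision in slot $t$ is a function of
\[
(C(u),W(u)),\qquad 0\le u\le t,
\]
and of a random seed that is independent of the input. This function may depend on all the parameters below and on the law of the input. In particular, the scheduler knows which queues are empty, and it can remember the stamp of every packet it has sent.

An input is \emph{$(\rho,b)$-admissible} if a clairvoyant server of speed $\rho$ can keep every queue at or below $b$. Formally, there must be numbers $x_i(t)\ge0$, vanishing for $i\notin C(t)$ and satisfying $\sum_ix_i(t)\le\rho$, such that the \emph{reference queues}
\[
q_i(t+1)=\big(q_i(t)+A_i(t)-x_i(t)\big)^+,\qquad q_i(0)=0,
\]
never exceed $b$. We call $\rho$ the load and $b$ the burst allowance. After lowering $x_i(t)$ where service is unused, we may assume that
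\begin{equation}\label{eq:ref}
q_i(t+1)=q_i(t)+A_i(t)-x_i(t)\in[0,b].
\end{equation}

A \emph{Markov input} is a function of a stationary, irreducible, finite-state Markov chain. It is admissible if almost all its sample paths are. The \emph{mean backlog} of a scheduler is
\[
\bar Q\triangleq\liminf_{t\to\infty}\frac1t\sum_{u<t}\E\|Q(u)\| .
\]
In accordance with Little's law, its \emph{mean delay} is $\bar Q/\lambda$, where $\lambda\le1$ is the total arrival rate.

We describe Markov inputs by programs that have finitely many states and make independent uniform draws. Such a program is understood to be restricted to a closed communicating class and started in its stationary law. This only makes its first cycle incomplete. It preserves admissibility, since starting the reference queues from zero can only lower them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Queue-length-based Back-Pressure Algorithm}\label{sec:qbp}
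%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this model Q-BP takes the following form.

\smallskip
\noindent{\bf Q-BP algorithm:} Among the nonempty ON links, serve one with the largest $Q_i(t)$. Ties are resolved in any manner.
\smallskip

Its backlog is bounded uniformly in the load. We include a proof for completeness. The invariant over subsets is in the style of \cite{akk}.

\begin{lemma}\label{lem:qbp}
On every $(\rho,b)$-admissible input with $\rho\le1$, Q-BP satisfies
\[
\|Q(t)\|\le\tfrac12(b+2)n(n+1)+nb\qquad\text{for all }t.
\]
\end{lemma}

\begin{IEEEproof}
Let $y=Q-q$, so that $y(t+1)=y(t)+x(t)-\Psi(t)$. Put $c=b+2$ and $h(k)=c\sum_{j=1}^k(n-j+1)$. We show that $y_S(t)\le h(|S|)$ for all $S$ and $t$, which implies the lemma.

Suppose that the claim holds at time $t$ and fails at time $t+1$ for a set $S$ of size $k$. Then $y_S(t)>h(k)-1$ and $1\ge x_S(t)>\Psi_S(t)$. So no link of $S$ is served, although some $i\in S$ is ON. The claim for $S\setminus\{i\}$ gives $y_i(t)>c(n-k+1)-1>0$, so queue $i$ is nonempty. Hence Q-BP serves a link $j\notin S$ with $Q_j(t)\ge Q_i(t)$, and $y_j(t)\ge y_i(t)-b$. It follows that
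\[
y_{S\cup\{j\}}(t)>h(k)+c(n-k+1)-2-b=h(k+1),
\]
a contradiction.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Delay-based Scheduling Algorithms}\label{sec:dbp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Hidden Arrivals}
Fix a delay-based scheduler, its seed, the input before time $t_0$, and the sets $C(t)$ on an interval $[t_0,t_1)$ with $t_1\le\infty$. The \emph{null run} is the evolution of the system if nothing arrives in this interval. Let $e_i$ be the first time in $[t_0,t_1]$ at which queue $i$ is empty in the null run, with $e_i=\infty$ if there is none.

\begin{lemma}\label{lem:hide}
Suppose that all arrivals in $[t_0,t_1)$ go to link $j$. Then the scheduler acts as in the null run in every slot of the interval before $e_j$, and none of the new packets is sent in these slots. In particular, if $j$ maximizes $e_i$ over a set $S$ and $e_j<\infty$, then all queues in $S\setminus\{j\}$ are empty at time $e_j$.
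\end{lemma}

\begin{IEEEproof}
Let $t<e_j$, and assume that the two runs made the same decisions before slot $t$. The queues other than $j$ are then identical in the two runs. Queue $j$ still holds a packet stamped before $t_0$, so its first packet is the same in both. The observations, and hence the decisions, agree in slot $t$. The lemma follows by induction on $t$.
\end{IEEEproof}

\subsection{Mean Delay in Heavy Traffic}
The following is our main result.

\begin{proposition}\label{pro:mean}
Let $n\ge2$ and $\rho<1$. Put
\[
\Delta=\Big\lfloor\frac1{1-\rho}\Big\rfloor,\qquad G=\Big\lfloor\frac{\Delta-1}{8n\cdot n!}\Big\rfloor ,
\]
and suppose that $\rho$ is large enough that $G\ge4$. There is a $(\rho,1)$-admissible Markov input, with arrival rate $1-1/\Delta$ and with every link ON at least once in any $\Delta$ consecutive slots, such that:
\begin{enumerate}
\item under Q-BP, $\|Q(t)\|\le n(n+1)$ for all $t$;
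\item under every delay-based scheduler, the mean backlog and the mean delay are at least $G^{n-1}/4$.
\end{enumerate}
\end{proposition}

We first construct the input. Every $\Delta$-th slot is \emph{open}: all links are ON and nothing arrives. The other slots are \emph{loaded}: exactly one packet arrives, at a link that is ON. The loaded slots are arranged recursively into blocks and rounds, and the open slots are interspersed wherever they fall.
\begin{itemize}
\item A \emph{block on $\{i\}$} is one loaded slot with $C=\{i\}$.
\item A \emph{round on $S$}, where $|S|=k\ge2$, draws a link $J$ uniformly from $S$. It begins with a \emph{transfer phase} of $2G^{k-1}$ loaded slots, in which $C=S$ and all arrivals go to $J$. It ends with a block on $S\setminus\{J\}$.
\item A \emph{block on $S$}, where $|S|\ge2$, consists of $G$ rounds on $S$.
\end{itemize}
The input repeats rounds on the set of all $n$ links forever. Its state consists of the slot number modulo $\Delta$, the position in the current round, and the links currently drawn. It is therefore a Markov input.

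Call a loaded slot \emph{wasted} if no packet is sent in it. The backlog rises by one in a wasted slot, is unchanged in any other loaded slot, and falls by at most one in an open slot. The next lemma says that a small backlog forces waste. Its expectations are conditional on the seed and on everything that precedes the block or round in question.

\begin{lemma}\label{lem:waste}
Consider any delay-based scheduler and a set $S$ with $|S|=k$. Let $I$ be the number of slots wasted during a block or a round on $S$.
\begin{enumerate}
\item[(a)] If a block starts with $Q_S=0$, then $\E\min\{I,G^{k-1}\}\ge G^{k-1}/k!$.
\item[(b)] If $k\ge2$ and a round starts with $Q_S<G^{k-1}$, then $\E\min\{I,G^{k-2}\}\ge G^{k-2}/k!$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $k=1$, the only ON link is empty, so the slot is wasted and (a) holds. Let $k\ge2$, and assume (a) for $k-1$.

To prove (b), consider the null run over the transfer phase, including its open slots. It does not depend on $J$. Let $j$ maximize $e_i$ over $S$. With probability $1/k$ we have $J=j$, and Lemma~\ref{lem:hide} then leaves two cases.

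If $e_j=\infty$, the links of $S$ send only old packets during the phase, and there are fewer than $G^{k-1}$ of these. More than $G^{k-1}$ of the $2G^{k-1}$ loaded slots are therefore wasted.

If $e_j<\infty$, the queues in $S\setminus\{J\}$ are empty at time $e_j$ and remain empty until their block starts. So (a) applies to that block.

In both cases $\E[\min\{I,G^{k-2}\}\mid J=j]\ge G^{k-2}/(k-1)!$, which proves (b).

To prove (a), let $I_a$ be the number of slots wasted in the $a$-th round of the block. Define
\[
Y_a=\begin{cases}\min\{I_a,G^{k-2}\},&\text{if }I_1+\dots+I_{a-1}<G^{k-1},\\ G^{k-2},&\text{otherwise.}\end{cases}
\]
Only links of $S$ are ON in the loaded slots of the block. Hence $Q_S$ never exceeds the number of slots wasted so far in the block, and (b) applies in the first case of the definition. Thus $\E Y_a\ge G^{k-2}/k!$ for every $a$.

We always have $\sum_{a=1}^GY_a\le G^{k-1}$. If $I<G^{k-1}$, the second case never occurs, so $\sum_aY_a\le I$. Therefore $\sum_aY_a\le\min\{I,G^{k-1}\}$, and (a) follows by taking expectations.
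\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:mean}]
In each loaded slot, let the reference server work at speed $1-1/\Delta\le\rho$ on the link that receives the arrival. Between two open slots it falls behind by $(\Delta-1)/\Delta$ in total, and it clears this amount in the open slot. So the input is $(\rho,1)$-admissible. It is also $(1,0)$-admissible, with $x=A$, and Lemma~\ref{lem:qbp} gives the first claim.

Let $\ell_k$ be the number of loaded slots in a block on $k$ links. Then $\ell_1=1$ and $\ell_k=G(2G^{k-1}+\ell_{k-1})$, so $\ell_k\le2kG^k$. A round on all the links thus has $L=2G^{n-1}+\ell_{n-1}\le2nG^{n-1}$ loaded slots. Write
\[
T=G^{n-1},\qquad\gamma=G^{n-2}/n!.
\]
The choice of $G$ gives $L/(\Delta-1)\le\gamma/4$.

Let $t_0<t_1<\cdots$ be the starting times of the complete rounds on all the links, and let $p_a=\Prob(\|Q(t_a)\|<T)$. At most $N\gamma/4+1$ slots of $[t_0,t_N)$ are open. By Lemma~\ref{lem:waste}(b),
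\begin{equation}\label{eq:balance}
\E\|Q(t_N)\|\ge\gamma\sum_{a<N}p_a-\frac{N\gamma}4-1 .
\end{equation}
We claim that, for all large $N$,
\begin{equation}\label{eq:sum}
\sum_{t<t_N}\E\|Q(t)\|\ge\tfrac5{16}NLT .
\end{equation}

Suppose first that $\sum_{a<N}p_a\le N/2$. In expectation, at least $N/2$ of the rounds then start with backlog at least $T$. A round contains at most $\gamma/4+1\le3T/8$ open slots. So the backlog stays at least $5T/8$ throughout such a round, and \eqref{eq:sum} holds.

Suppose instead that $\sum_{a<N}p_a>N/2$. Then \eqref{eq:balance} gives $\E\|Q(t_N)\|\ge N\gamma/4-1$. The backlog rises by at most one per slot, so the left side of \eqref{eq:sum} is at least $\sum_{j\ge1}(N\gamma/4-1-j)^+$. This is quadratic in $N$, and \eqref{eq:sum} again holds for large $N$.

Finally, $t_N/(NL)\to\Delta/(\Delta-1)\le5/4$ and $t_{N+1}/t_N\to1$. Hence $\bar Q\ge T/4$. The mean delay is at least $\bar Q$, because $\lambda\le1$.
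\end{IEEEproof}

\emph{Remark:} The outages in this input do not by themselves force such long waits on any packet. Serve the longest ON queue in loaded slots and the oldest packet in open slots. The proof of Lemma~\ref{lem:qbp}, with $x=A$, uses the scheduling rule only in loaded slots, so the backlog is still at most $n(n+1)$. Every packet then leaves within $n(n+1)\Delta$ slots.

\subsection{Order-Optimality of D-BP}
With one-hop flows on a shared channel, the weight that D-BP \cite{jjs} gives to a link is its HOL delay. Restricted to the ON links, it becomes the oldest-first rule, which is also the basic delay-based MaxWeight rule of \cite{andrews04}.

\smallskip
\noindent{\bf D-BP algorithm:} Among the nonempty ON links, serve one with the largest $W_i(t)$. Ties are resolved in any manner.
\smallskip

No delay-based scheduler improves on the worst-case backlog of this rule by more than a constant factor.

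\begin{proposition}\label{pro:worst}
Let $n\ge1$, $0<\rho<1$ and $\Gamma=\sum_{j=0}^{n-1}(1-\rho)^{-j}$.
\begin{enumerate}
\item[(a)] On every $(\rho,b)$-admissible input, D-BP satisfies $\|Q(t)\|\le2(b+1)\Gamma$ for all $t$.
\item[(b)] Let $b\ge2$ be an integer. For every delay-based scheduler, there is a $(\rho,b)$-admissible input on which the backlog reaches $b\Gamma/16$. If the scheduler is randomized, this happens with positive probability.
\end{enumerate}
\end{proposition}

Part (a) shows that the exponent in Proposition~\ref{pro:mean} is exact. On those inputs, for fixed $n$ and $\rho\to1$, the best mean delay of a delay-based scheduler is $\Theta((1-\rho)^{-(n-1)})$, while that of Q-BP stays bounded.

We prove (a) in Appendix~\ref{app:upper} and give the idea here. While a link holds an old packet, every slot in which it is ON removes an old packet from the system. Arrivals to that link can therefore be charged to old packets, at a ratio of $\rho$. Those old packets may themselves have been charged in this way. The resulting geometric series costs a factor $1/(1-\rho)$ for each link after the first.

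\begin{IEEEproof}[Proof of Proposition~\ref{pro:worst}(b)]
Fix the seed, and put $\beta=1/(1-\rho)$. Define integers $F_1=b$ and
\[
F_k=\max\big\{F_{k-1}+b,\ \lfloor\beta(F_{k-1}-1)\rfloor+1\big\}.
\]
We prove the following by induction on $k$. Suppose that $|S|=k$ and that the real and reference queues of $S$ are empty. Then there is a finite admissible continuation, in which only links of $S$ are ON or receive packets, that ends with $Q_S\ge F_k$.

To reach $F_1$, inject $b$ packets into the link while it is OFF. To reach $F_{k-1}+b$, do this for one link and apply the hypothesis to the others.

To reach the second term, first obtain $Q_S\ge F_{k-1}$. Then repeat the following step as long as the current value $M=Q_S$ is at most $\beta(F_{k-1}-1)$. Consider the null run with $C=S$ forever, and let $j$ maximize $e_i$ over $S$. Set $C=S$, and feed link $j$ so that it has received $\lfloor\rho u\rfloor$ new packets after $u$ slots. When served at speed $\rho$, its reference queue never exceeds the larger of its initial value and $1$. So this is admissible.

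If $e_j=\infty$, Lemma~\ref{lem:hide} shows that $Q_j$ grows without bound, and we are done. Otherwise stop at time $e_j$. At least $M$ slots have passed, since the null run has emptied $S$. By Lemma~\ref{lem:hide}, $Q_j\ge\lfloor\rho M\rfloor$ and the other queues of $S$ are empty. Turn $j$ OFF. Keep the other links of $S$ ON, without arrivals, until their reference queues are empty too, and then apply the hypothesis to them. Now
\[
Q_S\ge\lfloor\rho M\rfloor+F_{k-1}\ge M+1,
\]
because $\rho M$ is at least the integer $M-F_{k-1}+1$. The repetition therefore ends, which completes the induction.

It remains to estimate $F_n$. We have $F_k\ge kb$ and $F_k-1/\rho\ge\beta(F_{k-1}-1/\rho)$. Let $k_0=\lceil3/(4\rho)\rceil$. Then $(1-\rho)^{k_0-1}\ge1-\rho(k_0-1)\ge1/4$. If $n<k_0$, this gives $\Gamma\le4n$, so $F_n\ge b\Gamma/4$. If $n\ge k_0$, note that $k_0b-1/\rho\ge(3b-4)/(4\rho)\ge b/(4\rho)$. Hence
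\[
F_n\ge\frac{b}{4\rho}\beta^{n-k_0}\ge\frac{b}{16\rho}\beta^{n-1}\ge\frac{b\Gamma}{16}.
\]

Each seed thus has a finite input on which the bound is reached, and we extend it with no further arrivals. There are only countably many finite inputs, so one of them works for a set of seeds of positive probability.
\end{IEEEproof}

\subsection{Mean Delay at Low Loads}
Proposition~\ref{pro:mean} needs a load close to one, and the input of Proposition~\ref{pro:worst}(b) depends on the scheduler. We next obtain a separation that has neither restriction.

\begin{proposition}\label{pro:light}
Let $r\ge2$, $g\ge2$ and $K\ge1$ be integers, and let $n\ge2(r+1)gK^2+1$. There is a $(1/r,2)$-admissible Markov input, with arrival rate at least $1/(2r+2)$, such that:
\begin{enumerate}
\item no link is OFF for more than $12r\,(2(r+1)K)^K$ consecutive slots;
\item under Q-BP, $Q_i(t)\le2$ for all $i$ and $t$;
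\item under every delay-based scheduler, $\bar Q\ge g^K/8$.
\end{enumerate}
\end{proposition}

For a fixed load $\rho$ and large $n$, take $r=\lceil1/\rho\rceil$. The mean delay of Q-BP is then $O(n/\rho)$. With $g=2$ and $K$ as large as possible, every delay-based scheduler has mean backlog and mean delay $2^{\Omega(\sqrt{\rho n})}$. With $g=\lfloor\sqrt n\rfloor$ and $K=\lfloor\log n/(2\log\log n)\rfloor$, all outages are shorter than $n$ slots, and the lower bound is $n^{\Omega(\log n/\log\log n)}$.

\begin{IEEEproof}
Let $m=2(r+1)gK$ and $F=12(m/g)^K$. Time is divided into frames of $r$ slots, and one open slot is inserted after every $F$ frames. This gives the first claim. Each link is either \emph{free} or \emph{held}, and there are three kinds of frames.
\begin{itemize}
\item In a \emph{seed frame}, all links are OFF. In the first slot one packet arrives at the lowest-numbered free link, which becomes held.
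\item In a \emph{search frame} for a set $S$ of held links and a link $J\in S$, we have $C=S$. One packet arrives at $J$ in the first slot.
\item In a \emph{release frame} for a held link $i$, we have $C=\{i\}$ and nothing arrives. Link $i$ then becomes free.
\end{itemize}
Procedure $\mathrm{Build}(0)$ runs a seed frame and outputs its link. Procedure $\mathrm{Build}(k)$ runs $\mathrm{Build}(k-1)$ $m$ times and calls the set of outputs $S$. It draws $J$ uniformly from $S$, runs $g^k$ search frames for $(S,J)$, releases the links of $S\setminus\{J\}$, and outputs $J$. The input repeats the following cycle: run $\mathrm{Build}(K)$, then release the output of the previous cycle. At most $K(m-1)+2\le n$ links are held at once.

Let the reference server work at speed $1/r$ on $J$ in search frames and on $i$ in release frames. At frame boundaries, a reference queue is then at most $1$ if its link is held, and $0$ if it is free. Within a frame it is at most $2$. The same bounds hold for the real queues under Q-BP. Indeed, if queue $J$ reaches $2$ in a search frame, it is the unique longest queue and is served in the second slot. In each cycle there are as many release frames as seed frames. So at least half of the frames carry an arrival, which gives the stated arrival rate.

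The number $\ell_k$ of frames in $\mathrm{Build}(k)$ satisfies $\ell_0=1$ and $\ell_k+1=m(\ell_{k-1}+1)+g^k$. Hence $\ell_k+1\le3m^k$. For $k\le K$, a stretch of $\ell_k+1$ frames therefore contains at most
\begin{equation}\label{eq:open}
3m^k/F+1\le g^k/4+1
\end{equation}
open slots.

Fix a delay-based scheduler. Call the output of $\mathrm{Build}(k)$ \emph{large} if it holds at least $g^k$ packets at the end of the last search frame (or of the seed frame, when $k=0$). We show that, whatever the past, it is large with probability at least $1-k/(2K)$. This is clear for $k=0$.

For $k\ge1$, consider the null run over the $g^k$ search frames, which does not depend on $J$. Between its own construction and these frames, a link of $S$ is ON only in open slots. So a large link that is empty at the end of the null run has been served at least $g^{k-1}$ times, in search slots or in open slots of this $\mathrm{Build}(k)$. By \eqref{eq:open}, there are at most $(r+1)g^k$ such slots, and hence at most $(r+1)g$ such links. If $J$ is any other large link, then $e_J=\infty$, and by Lemma~\ref{lem:hide} it keeps all $g^k$ new packets. The probability of this is at least
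\[
1-\frac{k-1}{2K}-\frac{(r+1)g}m=1-\frac k{2K}.
\]

The output of $\mathrm{Build}(K)$ is thus large with probability at least $1/2$. Until the last search frame of the next cycle ends, it is ON only in open slots. By \eqref{eq:open}, a large output retains at least $3g^K/4-1\ge g^K/4$ packets during that time. So $\E\|Q(t)\|\ge g^K/8$ for all large $t$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other Channel Models}\label{sec:other}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Static Multihop Networks}
A delay-based scheduler learns of every arrival eventually. The lower bounds work because the channel has changed by then. We now show that late knowledge costs little when the set of schedules is fixed, as it is in \cite{jjs}.

Consider $N$ FIFO queues, initially empty. \emph{Source queues} receive only exogenous packets, and \emph{relay queues} receive only forwarded packets. A schedule $M$, from a fixed finite set $\mathcal M$, tells some queues to send one packet each, either to a specified relay queue or to the destination. Each queue is sent at most one packet per slot, and an empty queue sends nothing. Different schedules may specify different next hops, so routing is dynamic. Let $d_v(M)\in\{-1,0,1\}$ be the scheduled outflow of queue $v$ minus its scheduled inflow.

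The arrivals are \emph{$(\epsilon,b)$-feasible}, where $0<\epsilon\le1/2$, if there are vectors $\phi(t)$ in the convex hull of $\{d(M):M\in\mathcal M\}$ such that
\begin{equation}\label{eq:feas}
A_v[s,t)-\phi_v[s,t)\le b-2\epsilon(t-s)\qquad\text{for all }v\text{ and }s\le t .
\end{equation}
Here $A_v=0$ at relay queues. The algorithm below runs back-pressure on counters with slightly inflated arrivals, like the shadow queues of \cite{bss}. Its counters receive the arrivals only after a fixed lag.

\smallskip
\noindent{\bf Lagged back-pressure algorithm:} Let $D=\lceil5N(b+1)/\epsilon^2\rceil$, $V(0)=0$, and $A(u)=0$ for $u<0$. In slot $t$, use a schedule $M(t)$ that maximizes $\sum_vV_v(t)d_v(M)$. Then set
\[
V_v(t+1)=\big(V_v(t)+A_v(t-D)+\epsilon-d_v(M(t))\big)^+ .
\]

\begin{proposition}\label{pro:static}
For $(\epsilon,b)$-feasible arrivals, a packet that joins a queue in slot $u$ leaves it by slot $u+D$. The algorithm can be run from the HOL delays of the source queues alone. If every path through the queues has at most $H$ hops, every packet is delivered within $HD$ slots.
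\end{proposition}

\begin{IEEEproof}
Suppose for now that $A(t-D)$ is given to the algorithm. By \eqref{eq:feas}, a limit point of the time averages of $\phi$ has all coordinates at least $2\epsilon$. Use this point as $\phi(u)$ for $u<0$, so that \eqref{eq:feas} extends to negative times. The sequence defined by $z(0)=0$ and
\[
z_v(t+1)=\big(z_v(t)+A_v(t-D)+2\epsilon-\phi_v(t-D)\big)^+
\]
then stays in $[0,b]$. Put $y=(V-z)^+$ and $\xi(t)=\phi(t-D)-d(M(t))$. We have $y_v(t+1)\le(y_v(t)+\xi_v(t)-\epsilon)^+$.

The choice of $M(t)$ gives $\sum_vV_v\xi_v\le0$. Since $|y_v-V_v|\le b$ and $|\xi_v|\le2$, it follows that
\[
\|y(t+1)\|_2^2\le\|y(t)\|_2^2+N(4b+7)-2\epsilon\|y(t)\|_2 .
\]
So $\|y\|_2$ can increase only when it is below $h=N(4b+7)/(2\epsilon)$, and it never exceeds $h+\epsilon$. Hence $V_v(t)\le h+\epsilon+b\le V^*\triangleq4N(b+1)/\epsilon$. The recursion for $V$ now yields
\begin{equation}\label{eq:service}
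\sum_{s\le w<t}d_v(M(w))\ge A_v[s-D,t-D)+\epsilon(t-s)-V^* .
\end{equation}

Suppose that a packet joins queue $v$ in slot $u$ and is still there at time $t=u+D+1$. Let $s\le u$ be the last time before $t$ at which the queue was empty, and let $I$ be the number of packets that joined it in slots $s,\dots,u$. For a source queue, $I\le A_v[s-D,t-D)$. For a relay queue, $I$ is at most the scheduled inflow over $[s,t)$. In both cases \eqref{eq:service} shows that the scheduled outflow over $[s,t)$ is at least $I+\epsilon D-V^*\ge I+1$. Only slot $s$ can find the queue empty, so at least $I$ packets were sent. By FIFO these include the packet under consideration, a contradiction.

In particular, every packet stamped $t-D$ has left its source queue by the end of slot $t$. Its stamp was visible when it was at the head of that queue. So $A(t-D)$ can be computed from the observed HOL delays.
\end{IEEEproof}

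\subsection{Links with Several Rates}
With unit rates, the memoryless rule D-BP at least keeps the backlog bounded. With two nonzero rates, even this fails for every deterministic memoryless rule. Consider two interfering links with rates $r_i(t)\in\{0,1,R\}$. A scheduled link sends up to $r_i(t)$ packets. Admissibility is defined as before, except that a time share $x_i(t)$ now drains $r_i(t)x_i(t)$ from the reference queue. For comparison, queue-based MaxWeight is stable in the window-based version of this model \cite{lja}.

\begin{proposition}\label{pro:rates}
Let $R\ge3$ be an integer. Suppose that the decision in slot $t$ is a deterministic function of $t$, the current rates and the current HOL delays. Then the backlog is unbounded on some $(2/R,3)$-admissible input, which may contain arbitrarily long outages.
\end{proposition}

\begin{IEEEproof}
An \emph{$i$-slot} is a slot in which link $i$ has rate $1$ and the other link has rate $R$. For $u<v<t$ and $i=1,2$, ask whether the rule serves link $i$ when $t$ is an $i$-slot, link $i$ has HOL stamp $u$, and the other link has HOL stamp $v$. The two answers color the triple with one of four colors. By Ramsey's theorem, there is an infinite set of slots all of whose triples have the same color. We place the events below in successive slots of this set. Both rates are zero except in the $i$-slots that we specify.

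Suppose that the answer is no for some $i$, and let $j$ be the other link. Inject one packet at $i$. Then alternate between one arrival at $j$ and one $i$-slot, adding a packet at $i$ after every $R$ repetitions. Time shares of $1/R$ for each link make this admissible. Link $i$ is never served, so its queue grows without bound.

Suppose now that both answers are yes. Assume that link $i$ holds $x\ge1$ packets and the other link $j$ is empty. Repeat $x$ times: two arrivals at $j$, then one $i$-slot. A time share of $2/R$ for link $j$ clears these arrivals from the reference queue. The rule serves link $i$ every time, so it ends with link $i$ empty and $2x$ packets at $j$. Starting from one packet and exchanging the roles of the links, we double the backlog indefinitely. The reference queues never exceed $3$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
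%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
HOL delays and queue lengths are not interchangeable when the objective is delay. On $n$ interfering ON-OFF links with jointly varying channels and traffic, replacing queue lengths by HOL delays can turn a bounded mean delay into one of order $(1-\rho)^{-(n-1)}$. Memory, randomization and knowledge of the statistics do not lower this exponent, and the oldest-first rule attains it. This is consistent with the throughput-optimality theorems of \cite{andrews04,jjs}, whose fluid limits fix the input and let the backlog tend to infinity.

Three questions are not settled here. At a fixed load, the best mean backlog that a delay-based scheduler can ensure for a known Markov input lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. Our lower bounds correlate the channels with the arrivals, and we do not know the cost when the two are independent. Finally, the exact exponent for time-varying multihop networks is unknown.

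\appendices
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{pro:worst}(a)}\label{app:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Fix an admissible input with reference service as in \eqref{eq:ref}, and a finite horizon $t^*$. Put $B=b+1$ and $\beta=1/(1-\rho)$.

Call a triple $(s,t,O)$ \emph{valid} if $0\le s\le t\le t^*$ and every link of $O$ holds, at time $t$, a packet stamped before $s$. Then $(s,v,O)$ is also valid for every $v\in[s,t]$. By FIFO, the links of $O$ send only packets stamped before $s$ during $[s,t)$. For a valid triple, let
\begin{itemize}
\item $P(s,t)$ be the number of packets stamped before $s$ that are sent during $[s,t)$;
\item $Y(s,t,O)$ be the number of packets stamped $s$ or later that links outside $O$ hold at time $t$.
\end{itemize}
Whenever a link of $O$ is ON during $[s,t)$, D-BP sends a packet stamped before $s$. Therefore
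\begin{equation}\label{eq:a}
a(s,t,O)\triangleq x_O[s,t)-\rho P(s,t)\le0 .
\end{equation}
Put $Z=Y+a$. Let $c_k$ be the maximum of $0$ and of $Z(s,t,O)$ over the valid triples with $|O|=n-k$. It is finite because the horizon is finite. Since $Z(0,t,\emptyset)=\|Q(t)\|$, it suffices to bound $c_n$. We prove by induction that $c_k\le C_k$, where
\[
C_0=0,\qquad C_1=B,\qquad C_k=\beta(C_{k-1}+B)\quad(k\ge2).
\]

\noindent{\bf Base Cases:} For $k=0$ we have $Y=0$, so \eqref{eq:a} gives $c_0=0$.

For $k=1$, let $j$ be the link outside $O$. Let $\sigma$ be the last time in $[s,t]$ with $Y(s,\sigma,O)=0$, so that $Z(s,\sigma,O)\le0$. In a slot $u\in[\sigma,t)$, the quantity $Z(s,u,O)-q_j(u)$ changes by
\[
\sum_ix_i(u)-\mathbf 1\{j\text{ sends a packet stamped}\ge s\}-\rho\,\mathbf 1\{\text{a packet stamped}<s\text{ is sent}\}.
\]
For $u=\sigma$ this is at most $1$. For $u>\sigma$ all queues are nonempty. Then either no link is ON and $x(u)=0$, or one of the two indicators equals $1$. In both cases the change is at most $0$. Hence $Z(s,t,O)\le q_j(t)+1\le B$.

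\noindent{\bf Inductive Step:} Let $k\ge2$, and let $(s,t,O)$ be valid with $|O|=n-k$. If the links outside $O$ are empty at time $t$, then $Z\le0$. Otherwise, let $u$ be the smallest stamp that they hold at time $t$.

Suppose first that $u<s$, and let $j\notin O$ hold this stamp. Then $(s,t,O\cup\{j\})$ is valid, and link $j$ still holds everything it received during $[s,t)$. By \eqref{eq:ref},
\begin{equation}\label{eq:case1}
Z(s,t,O)=Z(s,t,O\cup\{j\})+A_j[s,t)-x_j[s,t)\le C_{k-1}+b .
\end{equation}

Suppose now that $u\ge s$, and put $v=u+1\le t$. Let $U$ be the set of links outside $O$ that hold a packet stamped $u$ at time $t$, and let $d=|U|\ge1$. The triple $(v,t,O\cup U)$ is valid. At time $t$, the links of $U$ hold only stamps at least $u$, and the links outside $O\cup U$ hold only stamps at least $v$. By \eqref{eq:ref}, $A_U[u,t)\le x_U[v,t)+1+db$. Hence
\begin{equation}\label{eq:Y}
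Y(s,t,O)\le Y(v,t,O\cup U)+x_U[v,t)+dB .
\end{equation}
A packet counted in $P(v,t)$ is stamped either before $s$ or in $[s,v)$. In the second case it was at a link outside $O$ at time $v$. Thus
\begin{equation}\label{eq:P}
P(v,t)\le P(s,t)-P(s,v)+Y(s,v,O).
\end{equation}
Substituting \eqref{eq:Y} and \eqref{eq:P} into the definition of $Z$ gives
\[
Z(s,t,O)\le Z(v,t,O\cup U)+dB+a(s,v,O)+\rho Y(s,v,O).
\]
By \eqref{eq:a}, the last two terms sum to at most $\rho Z(s,v,O)\le\rho c_k$. Since $C_j\ge C_{j-1}+B$ for all $j\ge1$, the first two terms sum to at most $C_{k-d}+dB\le C_{k-1}+B$. Together with \eqref{eq:case1}, this shows that
\[
c_k\le C_{k-1}+B+\rho c_k ,
\]
that is, $c_k\le C_k$.

Solving the recursion gives $C_n=B\beta^{n-1}+B\sum_{j=1}^{n-1}\beta^j\le2B\Gamma$. The horizon was arbitrary, so the proof is complete.\hfill$\blacksquare$

\end{document}
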